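\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{Real Symmetric Feedback Gains\\ for Poles Outside a Disc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Helmke, Rosenthal and Wang counted the complex symmetric gains that assign
the poles of a generic $n\times n$ symmetric transfer function of McMillan
degree $n(n+1)/2$, or Hamiltonian transfer function of degree $n(n+1)$. Their
number $d(n)$ is the degree of the Lagrangian Grassmannian. For every
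$n\geq2$ and $\rho>0$ we construct nonempty open sets of real systems of
these degrees with the following property. For \emph{every} real closed loop
polynomial without zeros in the disc $|s|<\rho$ (even, in the Hamiltonian
case), all $d(n)$ gains are real and distinct in the Hamiltonian case, and
there are at least $3^{2-n}d(n)=d(n)^{1-o(1)}$ distinct real gains in the
symmetric case. The poles may be nonreal or repeated. After a shift of the
frequency variable, the symmetric bound holds for all stable polynomials at
once. No real system has $d(n)$ distinct gains, all real, for all real
polynomials.
\end{abstract}

\section{Introduction}

Algebraic geometry counts the feedback laws that assign the poles of a linear
system, but the laws it counts are complex, and only the real ones can be
implemented. For static output feedback without structure the complex count
is due to Brockett and Byrnes~\cite{BB}. Sottile~\cite{So99} showed that for
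a suitable real system and suitable real poles all of the gains are real.
Eremenko and Gabrielov~\cite{EG} obtained lower bounds on the number of real
gains from the topological degree of the real Wronski map. Mukhin, Tarasov
and Varchenko~\cite{MTV1} proved the Shapiro conjecture, which provides one
system whose gains are all real for every choice of real poles. Their theorem
on discrete Wronskians~\cite{MTV2} even allows the poles to lie in a strip.

Less is known for transfer functions with symmetries. Helmke, Rosenthal and
Wang~\cite{HRW} studied symmetric gains $F=F^t$ for $n\times n$ transfer
functions that are symmetric, $G(s)^t=G(s)$, or Hamiltonian, $G(-s)^t=G(s)$.
The largest McMillan degrees at which the poles can be assigned are
$\binom{n+1}{2}$ and $n(n+1)$, respectively. At these critical degrees a
generic system has
\begin{equation}\label{dn}
 d(n)=2^{\binom n2}\,\tilde d(n),\qquad
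 \tilde d(n)=\binom{n+1}{2}!\;\frac{1!\,2!\cdots(n-1)!}{1!\,3!\cdots(2n-1)!},
\end{equation}
complex gains. Since $d(n)$ is even for $n\geq2$, parity yields no real gain,
and there are genuine obstructions over $\R$; see Mahony and
Helmke~\cite{MH}. The osculating flags of the Shapiro conjecture do not help
directly, as on the Lagrangian Grassmannian they can give no real solution at
all~\cite{So00}. The closest positive result is due to Purbhoo~\cite{Pu}. He
embedded the Lagrangian Grassmannian into a Grassmannian of polynomials in
such a way that all Wronskians are even, and deduced an analogue
of~\cite{MTV1}. Read as a result on feedback, it gives a Hamiltonian system
whose gains are all real when the poles are real. Hillar and
Sottile~\cite{HS} have a corresponding statement for skew-symmetric feedback,
again for real poles.

In this paper we prove lower bounds on the number of real gains that hold
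for nonreal poles as well, and uniformly in the poles. Fix an arbitrarily
small disc about the origin. We construct an open set of real Hamiltonian
systems of critical degree for which all $d(n)$ gains are real and distinct,
for every real even polynomial whose zeros avoid the disc
(Theorem~\ref{ham}). Our main result is an open set of real symmetric systems
of critical degree with at least $3^{2-n}d(n)$ real gains for every real
polynomial whose zeros avoid the disc (Theorem~\ref{sym}). Here the disc may
be moved into the right half plane, and then the bound covers all stable
polynomials. As $\log d(n)\sim\frac12n^2\log n$, the factor $3^{2-n}$ is of
lower order. We know of no earlier bound of this kind for symmetric transfer
functions.

The Hamiltonian example is a finite difference deformation of Purbhoo's
embedding, to which we apply~\cite{MTV2}. For symmetric systems we have no
Wronskian model, and we construct the gains directly. Labelling solutions by
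tableaux in a limit of widely separated scales is an idea taken
from~\cite{So99,So00,EG}. In those papers it is the closed loop poles that
are separated. Here they must all coincide, so the scales are built into the
plant instead.

The results have limits. Total reality for all polynomials is impossible
(Proposition~\ref{never}). The open set of symmetric systems cannot be dense,
since the systems $B^t(sI-A)^{-1}B$ with real $A=A^t$ and $B$ form an open
set and have only real closed loop poles. We do not know whether the factor
$3^{2-n}$ can be removed when $n\geq4$.

\section{Real symmetric and Hamiltonian feedback}

We fix the notation and state the two results that we take from the
literature. Throughout, $n\geq2$ and $N=\binom{n+1}{2}$. By a \emph{system}
we mean a strictly proper $n\times n$ transfer function $G$ that is either
symmetric of McMillan degree $\delta=N$, or Hamiltonian of McMillan degree
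$\delta=2N$. The real systems of each type form a real analytic manifold, and
``open'' refers to its usual topology. If $G(s)=C(sI-A)^{-1}B$ is a minimal
realization, the symmetric gain $F$ produces the closed loop polynomial
$$
 \varphi_F(s)=\det(sI-A-BFC)=\det(sI-A)\det(I-G(s)F).
$$
A polynomial is \emph{admissible} if it is monic of degree $\delta$, and even
in the Hamiltonian case. These polynomials form an affine space of dimension
$N$ that contains every $\varphi_F$. A \emph{gain for} $\varphi$ is a complex
symmetric matrix $F$ with $\varphi_F=\varphi$.

Let $G=D^{-1}V$ be a left coprime factorization. As in~\cite{HRW}, $G$ is
\emph{nondegenerate} if
\begin{equation}\label{nondeg}
 \det\begin{bmatrix}D(s)&V(s)\\F_1&F_2\end{bmatrix}\not\equiv0
\end{equation}
whenever $[F_1\ F_2]$ has rank $n$ and $F_1F_2^t$ is symmetric.

\begin{thm}[{\cite[Section 3]{HRW}}]\label{count}
The nondegenerate systems form a nonempty Zariski open set. For such a system
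every admissible polynomial has exactly $d(n)$ gains, counted with
multiplicity.
\end{thm}

Put $s_j=s+i(2j-n-1)$ for $j=1,\dots,n$. The \emph{discrete Wronskian} of
polynomials $g_1,\dots,g_n$ is $\det(g_k(s_j))$. Replacing the rows by
divided differences shows that its degree is at most
$\sum\deg g_k-\binom n2$, with equality if the $\deg g_k$ are distinct. In
particular it is nonzero for linearly independent $g_k$.

\begin{thm}[{\cite[Theorem 1.1]{MTV2}}]\label{strip}
Suppose that the discrete Wronskian of linearly independent complex
polynomials $g_1,\dots,g_n$ is a constant multiple of a real polynomial whose
zeros satisfy $|\mathrm{Im}\,s|\leq1$. Then the span of the $g_k$ has a basis
of real polynomials.
\end{thm}

The next fact is a local version of a theorem of Kummer and
Shamovich~\cite{KS}. We include the short proof.

\begin{prop}\label{regular}
Let $f:\C^N\to\C^N$ be a polynomial map with real coefficients. Suppose that
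its fibers over an open set $O\subset\R^N$ are finite and contained in
$\R^N$. Then $df$ is invertible at every point of $f^{-1}(O)$.
\end{prop}

\begin{proof}
Let $f(x_0)=y_0\in O$ and $0\neq v\in\R^N$. The preimage of the line
$y_0+\C v$ has positive dimension at $x_0$, and $f^{-1}(y_0)$ is finite.
Hence there is a convergent series $x(t)=\sum x_jt^j$ with
$f(x(t))=y_0+t^mv$ for some $m\geq1$. It is real whenever $t^m$ is real and
small. So $x_j$ and $x_je^{\pi ij/m}$ are both real, and $x_j=0$ unless $m$
divides $j$. It follows that $df(x_0)x_m=v$.
\end{proof}

\begin{prop}\label{never}
There is no real system for which every real admissible polynomial has
exactly $d(n)$ distinct gains, all of them real.
\end{prop}

\begin{proof}
By Proposition~\ref{regular}, the real map $F\mapsto\varphi_F$ would be a
local diffeomorphism $\R^N\to\R^N$ with $d(n)>1$ points in every fiber. It
would then be a nontrivial connected covering of $\R^N$.
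\end{proof}

\section{Main results}

In view of Proposition~\ref{never} we exclude a small set of pole locations
and ask the following.

\begin{prob}
Given $\rho>0$, how large can $m$ be if there is an open set of real systems
for which every real admissible polynomial without zeros in $|s|<\rho$ has at
least $m$ real gains?
\end{prob}

Theorem~\ref{count} gives $m\leq d(n)$. For lower bounds it suffices to study
a single configuration, in which all the poles lie at infinity. For a
symmetric matrix $Z$ put
$$
 p_Z(s)=\det\begin{bmatrix}sI-A&B\\C&Z\end{bmatrix}
       =\det(sI-A)\det(Z-G(s)).
$$
This polynomial has degree at most $\delta$, and its coefficient of
$s^\delta$ is $\det Z$. If $Z$ is invertible, then
$p_Z=(\det Z)\,\varphi_{Z^{-1}}$. The polynomials $p_Z-p_Z(0)$ lie in the
$N$-dimensional space of polynomials of degree at most $\delta$ that vanish
at $0$ and, in the Hamiltonian case, are even.

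\begin{defn}
A real symmetric matrix $Z$ is a \emph{limit solution} for a real system if
$p_Z$ is a nonzero constant and the differential of $Z\mapsto p_Z-p_Z(0)$ at
$Z$ has rank $N$.
\end{defn}

\begin{lem}\label{limit}
Suppose that a real system $G$ has $m$ limit solutions, and let $\rho>0$.
Then there is a nonempty open set of real systems of the same type for which
every real admissible polynomial without zeros in $|s|<\rho$ has at least $m$
distinct real gains.
\end{lem}

\begin{proof}
Apply the implicit function theorem to $p_Z/p_Z(0)$ at each limit solution,
with the system as a parameter. If the zeros of $\varphi$ lie in $|s|\geq R$,
then $\varphi/\varphi(0)$ tends to $1$ as $R\to\infty$, uniformly in
$\varphi$. So there are a neighborhood of $G$ and a number $R$ such that the
equation $p_Z/p_Z(0)=\varphi/\varphi(0)$ has $m$ distinct real solutions for
all systems in the neighborhood and all such real admissible $\varphi$. Each
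solution is invertible because $\deg\varphi=\delta$, and $Z^{-1}$ is a gain
for $\varphi$. Finally substitute $Rs/\rho$ for $s$ in all these systems.
\end{proof}

We now construct the Hamiltonian example. The polynomial
$$
 \Theta(x,y)=(x-y)\prod_{l=1-n}^{n-1}(x+y+2il)
$$
is real and antisymmetric, of total degree $2n$. It therefore has a unique
expansion
$$
 \Theta(x,y)=\sum_{\nu=0}^{n-1}\bigl(f_\nu(x)y^\nu-x^\nu f_\nu(y)\bigr)
$$
in which $f_\nu(x)$ is divisible by $x^{\nu+1}$. The polynomial $f_\nu$ is
real of degree $2n-\nu$, with leading coefficient
$\binom{2n-1}{\nu}-\binom{2n-1}{\nu-1}>0$. With rows indexed by $j$ and
columns by $\nu$, put
$$
 D(s)=(f_\nu(s_j)),\qquad V(s)=(s_j^\nu),\qquad P(s)=V(s)^{-1}D(s).
$$

\begin{lem}\label{example}
$P$ is a real polynomial matrix, and $G_0=P^{-1}=D^{-1}V$ is a real
Hamiltonian system of McMillan degree $n(n+1)$. It satisfies \eqref{nondeg}
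for every matrix $[F_1\ F_2]$ of rank $n$.
\end{lem}

\begin{proof}
Column $\nu$ of $P$ lists the coefficients of the remainder of $f_\nu(x)$
modulo $\prod_j(x-s_j)\in\R[s,x]$. Thus $P$ is a real polynomial matrix. The
$(j,k)$ entry of $D(s)V(-s)^t-V(s)D(-s)^t$ is the value of $\Theta$ at a
point with $x+y=2i(j+k-n-1)$, so it vanishes. Hence $P(s)=P(-s)^t$.

The discrete Wronskian $\det D$ has degree
$\sum_\nu(2n-\nu)-\binom n2=n(n+1)$. The degree drops if a column of $D$ is
replaced by a column of $V$, so $G_0$ is strictly proper by Cramer's rule.
The factorization is coprime because $\det V$ is a nonzero constant. This
gives the McMillan degree.

The $2n$ polynomials $f_\nu$ and $x^\nu$ have distinct degrees. Up to a
nonzero constant, the determinant \eqref{nondeg} is the discrete Wronskian of
the $n$ combinations of them given by a basis of $\ker[F_1\ F_2]$. These
combinations are independent, so the determinant is not zero.
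\end{proof}

\begin{thm}\label{ham}
For the Hamiltonian system $G_0$, every real monic even polynomial of degree
$n(n+1)$ with all zeros in $|\mathrm{Im}\,s|<1$ has exactly $d(n)$ distinct
gains, and they are all real.

For every $\rho>0$ there is a nonempty open set of real Hamiltonian systems
of McMillan degree $n(n+1)$ for which the same conclusion holds for every
real monic even polynomial of that degree without zeros in $|s|<\rho$.
\end{thm}

\begin{proof}
Up to a constant, $\varphi_F$ equals $\det(D-VF)$, the discrete Wronskian of
$$
 g_\nu=f_\nu-\sum_{\mu=0}^{n-1}F_{\mu\nu}x^\mu,\qquad \nu=0,\dots,n-1.
$$
Suppose that $\varphi_F$ is real with zeros in the strip. By
Theorem~\ref{strip} the span of the $g_\nu$ contains $g_\nu-\bar g_\nu$. This
polynomial has degree less than $n$, while all nonzero elements of the span
have degree greater than $n$. So $F$ is real. By Lemma~\ref{example} and
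Theorem~\ref{count} there are $d(n)$ gains, counted with multiplicity, and by
Proposition~\ref{regular} all multiplicities are one.

Now let $G(s)=P(1/s)-P(0)$. Inversion, the substitution $s\mapsto1/s$ and the
addition of a constant preserve the McMillan degree. So $G$ is a real
Hamiltonian system, with all poles at $0$. Its polynomial $p_Z(s)$ is a fixed
nonzero multiple of $s^\delta\varphi_{Z+P(0)}(1/s)$, where $\varphi$ refers
to $G_0$. Hence the $d(n)$ gains $F$ of $G_0$ for the polynomial $s^\delta$
give $d(n)$ limit solutions $F-P(0)$ for $G$. Apply Lemma~\ref{limit} and
remove the degenerate systems, a closed nowhere dense set. By
Theorem~\ref{count} the remaining systems have no further gains.
\end{proof}

For $n=2$ the construction gives
$$
 P(s)=\begin{bmatrix}-3(s^2+1)^2&-4s(s^2+1)\\4s(s^2+1)&6s^2-2\end{bmatrix}.
$$
The two gains for $s^6$ have diagonal entries $1$ and $-2/3$, and
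off-diagonal entry $\pm4/\sqrt3$.

The second main theorem concerns symmetric transfer functions.

\begin{thm}\label{sym}
Let $n\geq2$, $\rho>0$ and $s_0\in\R$. There is a nonempty open set of real
symmetric systems of McMillan degree $N=\binom{n+1}{2}$ for which every real
monic polynomial of degree $N$ without zeros in $|s-s_0|<\rho$ has at least
$$
 3^{2-n}\,d(n)
$$
distinct real symmetric gains. For $s_0\geq\rho$ this includes every real
monic polynomial of degree $N$ whose zeros lie in the closed left half plane.
\end{thm}

For $n=6$, for instance, each stable polynomial of degree $21$ has more than
$10^7$ real gains. The remainder of the section is devoted to the proof. We
find limit solutions for the system
\begin{equation}\label{plant}
 G(s)=\sum_{l=1}^N\frac{\kappa^l}{s+\kappa^{2l}}\,b_lb_l^t,\qquad
 b_l=(1,q^l,q^{2l},\dots,q^{(n-1)l})^t,\qquad \kappa=-\eps^2,
\end{equation}
where first $q$ is chosen large and then $\eps>0$ is chosen small. It has $N$
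simple poles with residues of rank one, so its McMillan degree is $N$. The
construction follows the factorization \eqref{dn}: the factor $\tilde d(n)$
counts tableaux, and the factor $2^{\binom n2}$ counts choices of signs.

A \emph{tableau} $T$ is a filling of the boxes $(p,j)$, $1\leq p\leq j\leq n$,
with the numbers $0,\dots,N-1$, each used once, that increases with the row
index $p$ and with the column index $j$. There are $\tilde d(n)$ such shifted
tableaux~\cite{Th}. Write $k_p=T(p,p)$, so that $k_1=0$ and $k_n=N-1$. We
call $T$ \emph{coherent} if $k_2,\dots,k_n$ all have the same parity.

\begin{lem}\label{coherent}
At least $3^{2-n}\tilde d(n)$ tableaux are coherent.
\end{lem}

\begin{proof}
View a tableau as an ordering of the boxes, and fix the relative order of the
off-diagonal boxes. For $2\leq p\leq n-1$ the box $(p,p)$ can be inserted
anywhere between $(p-1,p)$ and $(p,p+1)$, independently for different $p$.
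The box $(p-1,p+1)$ lies between these two, so there are $g_p\geq2$ places.
The entry $k_p$ depends only on the place of $(p,p)$ and runs through $g_p$
consecutive integers. At least $\lfloor g_p/2\rfloor\geq g_p/3$ of them have
the parity of $N-1$.
\end{proof}

Fix a tableau $T$. The entries $k_p$ are called \emph{diagonal}, and the
other $\binom n2$ entries \emph{off-diagonal}. An entry $k\leq N-2$ is a
\emph{descent} if $k+1$ has a larger row index than $k$, and an \emph{ascent}
otherwise. A diagonal entry is never a descent, and if $k+1$ is diagonal then
$k$ is a descent. For $0\leq k\leq N$ put
$$
 r=r(k)=\#\{p: k_p\leq k\},\qquad a=a(k)=k-r+1.
$$
Put also $\theta_{pj}=T(p,j)-p+1$ and $m_p=\theta_{pp}$. The $\theta_{pj}$
increase strictly along rows and weakly down columns. We have
$0=m_1<\dots<m_n=N-n$, and
\begin{equation}\label{gaps}
 a-m_r=k-k_r\geq0,\qquad m_{r+1}-a=k_{r+1}-k-1\geq0\quad(r<n).
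\end{equation}

For nonzero real parameters $\eta=(\eta_{pj})_{p<j}$ define
$$
 u_p(x)=\prod_{j>p}\bigl(1-\eta_{pj}q^{-\theta_{pj}}x\bigr),\qquad p=1,\dots,n.
$$
Let $U=U(\eta)$ be the matrix whose row $p$ lists the coefficients of $u_p$.
It is invertible, since $\deg u_p=n-p$. For $0\leq l\leq N$ let $v_l=Ub_l$,
the vector with entries $u_p(q^l)$. We consider minors of the matrix
$[v_0\ \cdots\ v_N]$. Let $\tau_k$ be the minor with rows $1,\dots,r$ and
columns $a,\dots,k$. Let $\tau_k'$ be the minor with rows $1,\dots,r-1$ and
columns $a+1,\dots,k$, equal to $1$ if $r=1$.

\begin{lem}\label{flag}
If $q$ is large, then for each tableau there is a real point $\eta^0$ at
which the following hold.
\begin{itemize}
\item[(1)] The $\tau_k$ with $k$ off-diagonal vanish and form a system of
local coordinates. If $k$ is diagonal, then $\tau_k\tau_k'\neq0$.
\item[(2)] If $k$ is an ascent, the vectors $v_{a+1},\dots,v_k$, truncated
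to their first $r$ entries, are linearly independent.
\item[(3)] If $k$ is a descent, the vectors $v_a,\dots,v_{k+1}$, truncated
in the same way, span $\R^r$.
\end{itemize}
Distinct tableaux give distinct matrices $U(\eta^0)$.
\end{lem}

\begin{proof}
Let $\nu_p(l)=\sum_{j>p}\max(0,l-\theta_{pj})$. Then $q^{-\nu_p(l)}u_p(q^l)$
is a polynomial in $\eta$ and $1/q$. Its value at $1/q=0$ is, up to sign, a
monomial in $\eta$, multiplied by $1-\eta_{pj}$ if $l+p-1=T(p,j)$ for some
$j>p$. We call $l+p-1$ the \emph{time} of the position $(p,l)$.

We have $\nu_p(l+1)-\nu_p(l)=\#\{j>p:\theta_{pj}\leq l\}$. For
$l\geq m_{p+1}$ this set contains $p+1$ and every $j>p+1$ with
$\theta_{p+1,j}\leq l$. Hence $\nu_p-\nu_{p'}$ is strictly increasing on
$l\geq m_r$ whenever $p<p'\leq r$. Consider a minor with rows
$p_1<p_2<\cdots\leq r$ and columns $l_1>l_2>\cdots\geq m_r$. Removing an
inversion from a matching of its rows and columns strictly increases the sum
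of the $\nu_p(l)$. So the minor, divided by $q^{\sum\nu_{p_i}(l_i)}$, is a
polynomial in $\eta$ and $1/q$, and at $1/q=0$ only the product over the
positions $(p_i,l_i)$ survives.

In $\tau_k$ all these positions have time $k$. If $k=T(p,j)$ is off-diagonal,
the normalized $\tau_k$ therefore reduces to $1-\eta_{pj}$ times a signed
monomial. The implicit function theorem gives a regular real common zero
$\eta^0$ of these $\tau_k$, with $\eta^0_{pj}\to1$ as $q\to\infty$.

For large $q$, a minor as above is nonzero at $\eta^0$ provided that no
position $(p_i,l_i)$ has as its time an off-diagonal entry of row $p_i$ of
$T$. This applies to $\tau_k$ and $\tau'_k$ for diagonal $k$, where all times
equal $k$. For (2) and (3) let $p$ be the row of $k$ in $T$. If $k$ is an
ascent, omit row $p$, and use time $k$ in the rows before $p$ and time $k+1$
in the rows $p+1,\dots,r$. The columns are then $k,\dots,a+1$. If $k$ is a
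descent, use time $k+1$ in the rows $1,\dots,p$ and time $k$ in the rows
$p+1,\dots,r$. The columns then lie in $[a,k+1]$. In both cases the proviso
holds.

Finally, for large $q$ the zeros $q^{\theta_{pj}}/\eta^0_{pj}$ of the $u_p$
determine the off-diagonal entries of $T$, and hence $T$.
\end{proof}

We fix such a $q$ and pass to the variable $z=1/s$. Put $w_0=1$ and
$w_l(z)=\kappa^lz/(1+\kappa^{2l}z)$ for $l\geq1$. For a symmetric matrix $X$
let
$$
 \Phi_X(z)=\Pi(z)\det\Bigl(X+\sum_{l=0}^Nw_l(z)b_lb_l^t\Bigr),\qquad
 \Pi(z)=\prod_{l=1}^N(1+\kappa^{2l}z).
$$
For the system \eqref{plant} and $Z=-X-b_0b_0^t$ we have
$p_Z(s)=(-1)^ns^N\Phi_X(1/s)$. Write $\Phi_X=\ell(X)z^N+\Psi_X$ with
$\deg\Psi_X<N$. Limit solutions thus correspond to regular real zeros of
$X\mapsto\Psi_X$ with $\ell(X)\neq0$. We look for them in the form
\begin{equation}\label{ansatz}
 X=U(\eta)^{-1}\diag(\lambda_1,\dots,\lambda_n)\,U(\eta)^{-t},\qquad
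 \lambda_p=-c_p\kappa^{-m_p}.
\end{equation}
Here $\eta$ is near $\eta^0$, and $c$ is near the point $c^0$ with entries
$c^0_p=(\tau_{k_p}/\tau'_{k_p})^2(\eta^0)>0$.

The next lemma describes $\Psi_X$ at $N$ different scales of $z$. Functions
are real analytic in $(\eta,c,\zeta,\eps)$ near $(\eta^0,c^0,\zeta^0,0)$
unless stated otherwise, where $\zeta^0$ is any nonzero real number. The
symbol $O(\eps^j)$ denotes $\eps^j$ times such a function.

\begin{lem}\label{local}
Let $0\leq k\leq N-1$ and $z=-\zeta\kappa^{-a-k}$. For $\eps\neq0$ we have
$$
 \Psi_X(z)=E_k\,(\Delta_k-R_k),
$$
where $E_k$ is analytic and nonzero for $\eps\neq0$, and $\Delta_k$, $R_k$
have the following properties.
\begin{itemize}
\item[(1)] $R_k$ is a positive function times
$\sigma_k\,\zeta^{N-k}\eps^{2e}$, where $e\geq\binom{N-k+1}{2}$ is an integer
and $\sigma_k=\prod_{p>r}(-1)^{N-1-k_p}$.
\item[(2)] If $k$ is diagonal, then $\Delta_k=\tau_k^2-c_r(\tau'_k)^2$ at
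$\eta=\eta^0$, $\eps=0$.
\item[(3)] If $k$ is off-diagonal, then
$$
 \Delta_k=h\,(Y_k^2-\eps^2\alpha\beta),\qquad h=1+O(\eps^2),\qquad
 Y_k=\tau_k+O(\eps^2).
$$
At $\eta=\eta^0$, $c=c^0$, $\eps=0$ we have $\alpha=\alpha_1-\alpha_2\zeta$
and $\beta=\beta_1-\beta_2/\zeta$, with real constants independent of
$\zeta^0$. They satisfy $\alpha_2,\beta_2\geq0$, and
$$
\begin{array}{ll}
\alpha_1>0\ \text{ if $k-1$ is a descent},\quad&
\alpha_2>0\ \text{ if $k$ is a descent},\\
\beta_2>0\ \text{ if $k-1$ is an ascent},&
\beta_1>0\ \text{ if $k$ is an ascent}.
\end{array}
$$
\end{itemize}
Moreover $\ell(X)\neq0$.
\end{lem}

\begin{proof}
Let $\mathbf e_p$ be the standard basis vectors and
$$
 H(z)=\sum_{p=1}^n\lambda_p\mathbf e_p\mathbf e_p^t+\sum_{l=0}^Nw_l(z)v_lv_l^t.
$$
Since $w_l(\infty)=\kappa^{-l}$, we have
$$
 (\det U)^2\,\Phi_X(z)=\Pi(z)\det H(z),\qquad
 (\det U)^2\,\ell(X)z^N=\Pi(z)\det H(\infty)\prod_{l=0}^N\kappa^lw_l .
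$$
At the given value of $z$,
\begin{equation}\label{weights}
 \frac1{\kappa^aw_l}=\kappa^{l-a}-\frac{\kappa^{k-l}}{\zeta},\qquad
 \kappa^a\lambda_p=-c_p\kappa^{a-m_p},
\end{equation}
where the term with $\zeta$ is absent for $l=0$. Write
$\kappa^aH(z)=K+W\Omega W^t$. Here
$$
 W=[v_a\ \cdots\ v_k\ \ \mathbf e_{r+1}\ \cdots\ \mathbf e_n],
$$
the diagonal matrix $\Omega$ contains the weights $\kappa^aw_l$ and
$\kappa^a\lambda_p$ of these $n$ vectors, and $K$ is the sum of the remaining
terms. Note that $\det W=\tau_k$. By \eqref{gaps} and \eqref{weights}, both
$K$ and $\Omega^{-1}$ are analytic at $\kappa=0$. The asserted identity holds
with
\begin{align*}
 \Delta_k&=\frac{\det(K+W\Omega W^t)}{\det\Omega}
   =(-1)^n\det\begin{bmatrix}K&W\\W^t&-\Omega^{-1}\end{bmatrix},\\
 E_k&=(\det U)^{-2}\,\Pi(z)\prod_{l=a}^kw_l\prod_{p>r}\lambda_p,\\
 R_k&=\det H(\infty)\prod_{l=a}^k\kappa^l\prod_{l\notin[a,k]}\kappa^lw_l
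      \prod_{p>r}\lambda_p^{-1}.
\end{align*}
In $E_k$ the denominators of the $w_l$ cancel against factors of $\Pi$. The
other factors of $\Pi$ are $1-\zeta\kappa^{2l-a-k}$ with $2l\neq a+k$. So
$E_k$ is analytic and nonzero for small $\eps\neq0$, and the identity persists
at the poles of $\Omega$.

(1) Put $\mu(j)=\sum_{l=a(j)}^jl+\sum_{p>r(j)}m_p$. Whether or not $j$ is
diagonal, $\mu(j)-\mu(j-1)=r(j-1)$. Since $m_n=N-n$, the $n$ largest weights
in $H(\infty)$ are those of $v_{N-n+1},\dots,v_N$, and these vectors are
independent. By the Cauchy--Binet formula, $\det H(\infty)$ is
$\kappa^{-\mu(N)}$ times a positive function. In particular $\ell(X)\neq0$.
Up to factors $1+O(\eps^2)$, the quantity $\kappa^lw_l$ equals $1$ for $l<a$
and $-\zeta\kappa^{2l-a-k}$ for $l>k$. Hence $R_k$ is a positive function
times $(-1)^{n-r}(-\zeta)^{N-k}\kappa^e$, where
$$
 e=\sum_{l=k+1}^N\bigl(2l-a-k-r(l-1)\bigr)=(N-k)^2-\sum_{p>r}(N-k_p).
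$$
This gives the sign $\sigma_k$. The numbers $N-k_p$ with $p>r$ are distinct
and lie in $[1,N-k-1]$, which gives the bound on $e$.

(2) Now $a=m_r$, and $K=-c_r\mathbf e_r\mathbf e_r^t$ at $\kappa=0$. Let
$W_i$ be $W$ with its $i$th column replaced by $\mathbf e_r$. Then
$$
 \Delta_k=\tau_k^2-c_r\sum_i(\Omega^{-1})_{ii}(\det W_i)^2
$$
at $\kappa=0$. The column $v_a$ contributes $(\tau'_k)^2$ to the sum. If
$r\geq2$, the column $v_k$ contributes $-\tau_{k-1}^2/\zeta$, which vanishes
at $\eta^0$ because $k-1$ is off-diagonal. All other entries of $\Omega^{-1}$
vanish at $\kappa=0$.

(3) Now $1\leq k\leq N-2$ and $a>m_r$, so $K=O(\eps^2)$. The matrix
$W(\eta^0)$ has rank $n-1$, because $d\tau_k\neq0$ there. By Gaussian
elimination there are analytic matrices $Q_1(\eta)$, $Q_2(\eta)$ with
$$
 Q_1^tWQ_2=\diag(\tau_k,1,\dots,1),\qquad \det Q_1\det Q_2=1.
$$
At $\eta^0$ their first columns $x$ and $y$ are nonzero vectors with $x^tW=0$
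and $Wy=0$. Apply the congruence $\diag(Q_1,Q_2)$ to the symmetric
$2n\times2n$ matrix in the formula for $\Delta_k$, and take the Schur
complement onto the indices $1$ and $n+1$. At $\kappa=0$ the eliminated block
and its inverse have the forms
$$
 \begin{bmatrix}0&I\\I&*\end{bmatrix}\quad\text{and}\quad
 \begin{bmatrix}*&I\\I&0\end{bmatrix}.
$$
Index $1$ is coupled to this block by a row $(O(\eps^2),0)$, and index $n+1$
by a row $(0,*)$. So the Schur complement is
$$
 \begin{bmatrix}\kappa\alpha&Y_k\\Y_k&-\beta\end{bmatrix},\qquad
 Y_k=\tau_k+O(\eps^2),
$$
where $\alpha=x^t(K/\kappa)x$ and $\beta=y^t\Omega^{-1}y$ at $\eta=\eta^0$,
$\kappa=0$. This proves the formula for $\Delta_k$.

Let $y_a,\dots,y_k$ be the entries of $y$ that belong to the columns
$v_a,\dots,v_k$. By \eqref{gaps} and \eqref{weights},
$$
 \alpha_1=(x^tv_{a-1})^2,\qquad \alpha_2=(x^tv_{k+1})^2,\qquad
 \beta_1=y_a^2,\qquad \beta_2=y_k^2,
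$$
with two exceptions. If $k-1$ is diagonal, $\alpha_1$ has an extra term from
$\mathbf e_r$; then $k-1$ is not a descent. If $k+1$ is diagonal, $\beta_1$
has an extra term from $\mathbf e_{r+1}$; then $k$ is not an ascent.

The vector $x$ is supported on the first $r$ coordinates and is orthogonal to
$v_a,\dots,v_k$. The numbers $y_a,\dots,y_k$ form a nontrivial relation among
the truncations of $v_a,\dots,v_k$. Also $r(k-1)=r$ and $a(k-1)=a-1$. The four
strict inequalities now follow from parts (2) and (3) of Lemma~\ref{flag},
applied to $k-1$ and to $k$.
\end{proof}

\begin{lem}\label{signs}
If $T$ is coherent and $\eps>0$ is small, then $X\mapsto\Psi_X$ has
$2^{\binom n2}$ distinct regular real zeros of the form \eqref{ansatz}, with
$(\eta,c)\to(\eta^0,c^0)$ as $\eps\to0$.
\end{lem}

\begin{proof}
By Lemma~\ref{flag}(1) we may define $\eta$ by $\tau_k=\eps\xi_k$, with a new
unknown $\xi_k$ for each off-diagonal $k$. Thus $\eta=\eta^0$ at $\eps=0$,
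and $Y_k/\eps=\xi_k+O(\eps)$ is analytic in the new variables. Choose a sign
for each off-diagonal $k$. For every $k=0,\dots,N-1$ we specify a value
$\zeta_k$ of $\zeta$, and an analytic equation in $(\xi,c,\eps)$ that implies
$\Delta_k=R_k$.

\emph{Case 1: $k$ is diagonal.} Take $\zeta_k=-1$ and the equation
$\Delta_k-R_k=0$. At $\eps=0$ it reads $\tau_k^2-c_r(\tau'_k)^2=0$, with the
simple solution $c_r=c_r^0$.

\emph{Case 2: $k$ is off-diagonal, and exactly one of $k-1$, $k$ is a
descent.} There is a constant $\zeta_k\neq0$ at which
$$
 (\alpha_1-\alpha_2\zeta)(\beta_1-\beta_2/\zeta)
 =\alpha_1\beta_1+\alpha_2\beta_2-\alpha_1\beta_2/\zeta-\alpha_2\beta_1\zeta
$$
is positive. Indeed, if $k-1$ is the descent, then $\alpha_1,\beta_1>0$ and we
take $\zeta_k=-1$. If $k$ is the descent, then $\alpha_2,\beta_2>0$, and the
expression is either the constant $\alpha_2\beta_2$ or unbounded above. Take
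the equation $\eps^{-2}(\Delta_k-R_k)=0$. As $k\leq N-2$ we have $e\geq3$, so
at $\eps=0$ it reads $\xi_k^2=\alpha\beta$, with a right side independent of
$\xi$. For $c=c^0$ there are two simple real solutions, and we select the one
with the chosen sign.

\emph{Case 3: $k$ is off-diagonal, and $k-1$, $k$ are both descents or both
ascents.} In the first situation $\alpha_1-\alpha_2\zeta$ has a simple
positive zero, and in the second $\beta_1-\beta_2/\zeta$ has one. So there is
an analytic function $\zeta_k(\eta,c,\eps)>0$ on which $\alpha\beta$ vanishes
identically. Since $T$ is coherent, $\sigma_k=1$. For $\zeta=\zeta_k$ we
therefore have an exact factorization
\begin{equation}\label{factor}
 \Delta_k-R_k=h\,(Y_k-\eps^eg)(Y_k+\eps^eg)
\end{equation}
with a positive analytic function $g$. Take the equation
$Y_k/\eps=\pm\eps^{e-1}g$, with the chosen sign. At $\eps=0$ it reads
$\xi_k=0$.

We have $N$ equations in the $N$ unknowns $(c,\xi)$. At $\eps=0$ they have a
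real solution at which the Jacobian matrix is triangular with nonzero
diagonal. By the implicit function theorem they have a nearby regular real
solution for small $\eps>0$. There $\Psi_X$ vanishes at the points
$z_k=-\zeta_k\kappa^{-a(k)-k}$. These $N$ points are distinct, because
$a(k)+k$ is strictly increasing. Since $\deg\Psi_X<N$, we get $\Psi_X=0$.

Next fix $\eps$. Near the solution, $\Psi_X(z_k)$ is a nonvanishing multiple
of the function defining the $k$th equation. In Case~3 this holds because the
other factor in \eqref{factor} equals $\pm2\eps^eg$ at the solution. So the
$N$ functions $\Psi_X(z_k)$ of $(c,\xi)$ have independent differentials. As
$\Psi_X=0$, the variation of $z_k$ does not contribute to them. Hence
$X\mapsto\Psi_X$ has rank $N$.

Finally, $UXU^t$ is diagonal and invertible. So $u_n,\dots,u_1$ are the
orthogonal polynomials of degrees $0,\dots,n-1$ for the bilinear form $X$,
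normalized by $u_p(0)=1$. Thus $X$ determines $U$, and then $\eta$, $c$ and
all the $Y_k$. The sign of $Y_k$ is the sign chosen for $k$, so different
choices give different matrices $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sym}]
Choose $q$ as in Lemma~\ref{flag}, and then $\eps$ so small that
Lemma~\ref{signs} applies to all coherent tableaux. The matrix $X$ determines
$U$, and the limits $U(\eta^0)$ are distinct. So for small $\eps$ distinct
tableaux give distinct zeros. They all satisfy $\ell(X)\neq0$ by
Lemma~\ref{local}. By Lemma~\ref{coherent}, the system \eqref{plant} has at
least
$$
 2^{\binom n2}\,3^{2-n}\,\tilde d(n)=3^{2-n}d(n)
$$
limit solutions. Lemma~\ref{limit} gives the theorem for $s_0=0$. The
substitution $s\mapsto s-s_0$ preserves the class of real symmetric systems
and gives the general case.
\end{proof}

\begin{rem}
Coherence was used only to get $\sigma_k=1$ in Case~3. For $n=3$ the one
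tableau that is not coherent has rows $(0,1,3)$, $(2,4)$, $(5)$. There Case~3
occurs only for $k=4$, and $\sigma_4=1$. So for $n\leq3$
Theorem~\ref{sym} holds with $d(n)$ in place of $3^{2-n}d(n)$. For $n\geq4$
the argument leaves this question open.
\end{rem}

\end{document}
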